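# Data processing for $\alpha$-$z$ quantum Fisher information matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian of the $\alpha$-$z$ Rényi relative entropy defines a two-parameter family of quantum Fisher information matrices. Wilde computed these matrices and asked for which parameters they obey the data-processing inequality. We prove that they do so if and only if $z\geq\max\{1/2,\alpha/2,\alpha-1\}$, and that the same condition characterizes their convexity. This region is strictly larger than that of the relative entropy, both for $\alpha<1$ and for $\alpha>1$. We also determine how large a system must be to exhibit a violation when $z$ lies a small distance $\delta$ below the threshold. A qubit suffices for $\alpha=1/2$ and for $\alpha\geq2$, while for every other $\alpha$ the least dimension is of order $\delta^{-1/2}$. The proof uses a fixed-dimension version of Petz's theorem on monotone metrics. Finally, we characterize all orderings between two $\alpha$-$z$ information matrices and obtain the exact data-processing region for entanglement-breaking channels.

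## 1 Introduction

### 1.1 Background

A quantum Fisher information matrix measures how well neighboring members of a family of states can be distinguished. Its basic expected property is the data-processing inequality, which says that a quantum channel cannot increase it. Petz showed that this property is equivalent to operator monotonicity of an associated scalar function [Pet96].

The $\alpha$-$z$ Rényi relative entropy [AD15] is given, for $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$, by
$$
D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\ln\operatorname{Tr}\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].
$$
Its Hessian, divided by $\alpha$, is the $\alpha$-$z$ information matrix $I_{\alpha,z}$. Wilde proved a spectral formula for this matrix [Wil25, Theorem 10], extending a single-parameter formula of May and Hijano [MH18]. The matrix inherits data processing and convexity whenever $D_{\alpha,z}$ obeys data processing [Wil25, Corollaries 14 and 41]. By Zhang's theorem [Zha20], the latter happens exactly when
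$$
\alpha<1,\ \ z\geq\max\{\alpha,1-\alpha\},\qquad\text{or}\qquad\alpha>1,\ \ \max\{\alpha/2,\alpha-1\}\leq z\leq\alpha. \tag{1.1}
$$
Finding the full region for $I_{\alpha,z}$ is posed as an open problem in [Wil25, Section 11]. The later work [KR26] also uses (1.1) and notes that it does not determine the full region.

The answer is known on two lines. It is $\alpha\leq2$ for $z=1$ [PH96], and $\alpha\geq1/2$ for $z=\alpha$ [TF17]. Nagisa and Wada [NW15] studied a larger class of scalar functions that contains the ones considered here. Remark 7 explains which parts of the problem their criteria cover.

### 1.2 Summary of results

Set
$$
z_*(\alpha):=\max\Big\{\frac12,\ \frac\alpha2,\ \alpha-1\Big\}.
$$

- For $z>\max\{1/2,\alpha-1\}$, we write $I_{\alpha,z}$ as an integral of elementary information matrices against an explicit, possibly signed, density (Theorem 4).
- The matrix $I_{\alpha,z}$ obeys data processing if and only if it is convex, and this holds if and only if $z\geq z_*(\alpha)$ (Theorem 5). This answers Wilde's question. The parameters gained over (1.1) are $1/2\leq z<\max\{\alpha,1-\alpha\}$ for $\alpha<1$, and $z>\alpha$ for $\alpha>1$.
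- Two explicit inequalities on the parameters decide whether $I_{\alpha,z}\leq I_{\alpha',z'}$ for all families of states (Theorem 8). This contains the orderings in [Wil25, Corollary 24, Theorems 28 and 30] and gives the exact region for entanglement-breaking channels (Corollary 9).
- For a general information matrix, data processing in dimensions at most $d$ follows from matrix monotonicity of order $2d-1$ and implies matrix monotonicity of order $d-2$ (Theorem 10).
- For $\alpha\in(0,2)\setminus\{1/2,1\}$ and $z=z_*(\alpha)-\delta$, the least dimension in which data processing fails is $\Theta(\delta^{-1/2})$ as $\delta\downarrow0$ (Theorem 11). Hence no fixed dimension detects the boundary of the region.

### 1.3 Paper organization

Section 2 fixes notation and states the results that we quote. Section 3 gives the integral representation, and Section 4 deduces the data-processing region. Section 5 treats orderings, Section 6 treats fixed dimension, and Section 7 lists remaining questions.

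## 2 Preliminaries

All Hilbert spaces are finite dimensional, and $\mathbb R_+:=(0,\infty)$.

### 2.1 Information matrices

Call a smooth function $f:\mathbb R_+\to\mathbb R_+$ *admissible* if $f(1)=1$ and $f(x)=xf(1/x)$. For $\rho>0$ with eigenvalues $\lambda_k$, and Hermitian $X$ with entries $X_{k\ell}$ in an eigenbasis of $\rho$, put
$$
Q_f(\rho,X):=\sum_{k,\ell}\frac{|X_{k\ell}|^2}{\lambda_\ell f(\lambda_k/\lambda_\ell)}. \tag{2.1}
$$
The information matrix of a smooth family $\rho(\theta)$ of positive definite states is the real symmetric matrix determined by
$$
v^TI_f(\theta)v=Q_f\Big(\rho(\theta),\sum_iv_i\partial_i\rho(\theta)\Big).
$$
On commuting families it equals the classical Fisher information matrix.

Every traceless Hermitian $X$ occurs as a derivative. Thus $I_f$ obeys data processing under a channel $\mathcal N$ exactly when
$$
Q_f(\mathcal N(\rho),\mathcal N(X))\leq Q_f(\rho,X) \tag{2.2}
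$$
for all positive definite states $\rho$ and all such $X$. The left side is computed on the support of $\mathcal N(\rho)$, which contains that of $\mathcal N(X)$. Likewise, convexity of $I_f$ under parameter-independent mixtures of families means joint convexity of $Q_f$ in $(\rho,X)$. Since $Q_f(c\rho,cX)=cQ_f(\rho,X)$ for $c>0$, the condition $\operatorname{Tr}\rho=1$ can be dropped in both properties.

We will use the following test pair. For an $n\times n$ matrix $A>0$ and $v\in\mathbb C^n$,
$$
X_v:=\begin{pmatrix}0&v\\v^\dagger&0\end{pmatrix}\quad\text{satisfies}\quad Q_f(A\oplus1,X_v)=2\,v^\dagger f(A)^{-1}v. \tag{2.3}
$$

### 2.2 Matrix monotone functions

A function $g$ on $\mathbb R_+$ is *$n$-monotone* if $0<A\leq B$ implies $g(A)\leq g(B)$ for $n\times n$ matrices. It is *operator monotone* if this holds for every $n$. We write $g^{[1]}$ for its first divided difference.

**Fact 1** ([Pet96]). *For admissible $f$, the matrix $I_f$ obeys data processing under all channels if and only if $f$ is operator monotone.*

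**Fact 2** (Löwner, Dobsch, Donoghue; see [Don74, Hei16]). *Let $g:\mathbb R_+\to\mathbb R$ be smooth.*

1. *If $g$ is $n$-monotone, then $[g^{[1]}(x_i,x_j)]_{i,j=1}^n\geq0$ for all $x_1,\dots,x_n>0$.*
2. *The function $g$ is $n$-monotone if and only if $\big[g^{(i+j-1)}(x)/(i+j-1)!\big]_{i,j=1}^n\geq0$ for all $x>0$.*
3. *If $g$ is operator monotone and nonconstant, then it continues holomorphically to the open upper half-plane, where $\operatorname{Im}g>0$.*

Inversion reverses the order of positive definite matrices. Therefore, for admissible $f$,
$$
f\text{ is $n$-monotone}\iff-\frac1f\text{ is $n$-monotone}\iff\frac x{f(x)}=\frac1{f(1/x)}\text{ is $n$-monotone}. \tag{2.4}
$$

### 2.3 $\alpha$-$z$ Information matrices

Throughout, $\alpha\in(0,1)\cup(1,\infty)$, $z>0$, and
$$
p:=\frac\alpha z,\qquad q:=\frac{1-\alpha}z,\qquad r:=p+q=\frac1z,\qquad\gamma:=\frac{pq}r.
$$

**Fact 3** ([Wil25, Theorem 10]). *The matrix*
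$$
[I_{\alpha,z}(\theta)]_{i,j}:=\frac1\alpha\,\frac{\partial^2}{\partial\varepsilon_i\partial\varepsilon_j}D_{\alpha,z}(\rho(\theta)\|\rho(\theta+\varepsilon))\Big|_{\varepsilon=0}
$$
*equals $I_f(\theta)$ for the admissible function*
$$
f_{\alpha,z}(x)=\gamma\,\frac{(x-1)(x^r-1)}{(x^p-1)(x^q-1)}=\gamma(x-1)\Big[1+\frac1{x^p-1}+\frac1{x^q-1}\Big]. \tag{2.5}
$$

In particular, $f_{1/2,1/2}(x)=(1+x)/2$ gives the symmetric logarithmic derivative matrix $I_{\rm SLD}$. The function $f_{2,1}(x)=2x/(1+x)$ gives $I_{\rm RLD}$, the real part of the right logarithmic derivative matrix.

## 3 Integral representation of $\alpha$-$z$ information matrices

Here we decompose $I_{\alpha,z}$ into the elementary information matrices studied by Lesniewski and Ruskai [LR99]. For $u\in\mathbb R$, let $I^{(u)}$ be the information matrix of the admissible function $f_u$ given by
$$
\frac1{f_u(x)}=\frac{1+e^u}2\Big(\frac1{x+e^u}+\frac1{1+e^ux}\Big).
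$$
Define the even functions
$$
E_a(u):=\cosh(au)-\cos(\pi a),\qquad h(u):=\frac{\sin(\pi p)E_q(u)+\sin(\pi q)E_p(u)}\gamma. \tag{3.1}
$$

**Theorem 4.** *If $z>\max\{1/2,\alpha-1\}$, then*
$$
I_{\alpha,z}(\theta)=\int_{-\infty}^\infty du\ \mu(u)\,I^{(u)}(\theta),\qquad\mu(u):=\frac{h(u)}{4\pi\cosh^2(u/2)\,E_r(u)}. \tag{3.2}
$$
*The function $\mu$ is integrable, has integral one, and satisfies*
$$
\frac1{f_{\alpha,z}(x)}=\int_{-\infty}^\infty du\ \mu(u)\,\frac{1+e^u}{x+e^u}. \tag{3.3}
$$
*If $\alpha<1$ and $p,q<2$, then, whether or not $z>1/2$,*
$$
f_{\alpha,z}(x)=\gamma(1+x)+\int_{-\infty}^\infty du\ \frac{\gamma^2h(u)}{2\pi E_p(u)E_q(u)}\,\frac{x(1+e^u)}{x+e^u}. \tag{3.4}
$$

*Proof.* Suppose that $G$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is real on $\mathbb R_+$, and extends continuously to $(-\infty,0)$ from above. Suppose also that, for some $\epsilon>0$, it is $O(|x|^{\epsilon-1})$ at zero and $O(|x|^{-\epsilon})$ at infinity. Cauchy's formula on a keyhole contour then gives
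$$
G(x)=-\frac1\pi\int_0^\infty dt\ \frac{\operatorname{Im}G(-t+i0)}{x+t}. \tag{3.5}
$$

Continue $f=f_{\alpha,z}$ using principal powers. At the boundary point $x=e^{u+i\pi}$,
$$
|x^a-1|^2=2e^{au}E_a(u),\qquad\operatorname{Im}\frac1{x^a-1}=-\frac{\sin(\pi a)}{2E_a(u)}.
$$
The two expressions in (2.5) therefore give, for $u\neq0$,
$$
\operatorname{Im}f=\frac{\gamma^2(1+e^u)h}{2E_pE_q},\qquad|f|^2=\frac{\gamma^2(1+e^u)^2E_r}{2E_pE_q},\qquad-\operatorname{Im}\frac1f=\frac h{(1+e^u)E_r}. \tag{3.6}
$$

Assume that $z>\max\{1/2,\alpha-1\}$, that is, $r<2$ and $q>-1$. For $|\arg x|\leq\pi$, the product $(x-1)(x^r-1)$ vanishes only at $x=1$, where $1/f$ has a removable singularity. With $s=\max\{0,-q\}<1$, the function $1/f$ is $O(|x|^{-s})$ at zero and $O(|x|^{s-1})$ at infinity. So (3.5) applies to $G=1/f$, and the substitution $t=e^u$ gives (3.3), with absolute convergence.

Taking $x=1$ shows that $\mu$ has integral one. Averaging (3.3) with the resulting formula for $1/(xf(1/x))=1/f(x)$ gives $1/f=\int du\,\mu(u)/f_u$. This is (3.2).

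Now assume that $0<p,q<2$. Then $f$ has no poles in $|\arg x|\leq\pi$. With $\epsilon=\min\{p,q,1\}$, we have $f=\gamma+O(|x|^\epsilon)$ at zero and $f=\gamma x+O(|x|^{1-\epsilon})$ at infinity. Applying (3.5) to $G(x)=(f(x)-\gamma-\gamma x)/x$ and using the first identity in (3.6) gives (3.4). ∎

## 4 Data-processing region of $\alpha$-$z$ information matrices

We now come to the central result. Its sufficiency part rests on the sign of $h$, which is established in Lemma 6 below.

**Theorem 5.** *For $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$, the following are equivalent:*

1. *$I_{\alpha,z}$ obeys the data-processing inequality under all quantum channels.*
2. *$I_{\alpha,z}$ is convex in every dimension.*
3. *$f_{\alpha,z}$ is operator monotone.*
4. *$z\geq\max\{1/2,\ \alpha/2,\ \alpha-1\}$.*

*Proof.* Write $f=f_{\alpha,z}$.

*(4) ⇒ (3).* If $z>z_*(\alpha)$, then (3.3) holds, and $\mu\geq0$ by Lemma 6. Each function $-1/(x+e^u)$ is operator monotone, so $-1/f$ and $f$ are too. The case $z=z_*(\alpha)$ follows by taking a pointwise limit.

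*(3) ⇒ (4).* By Fact 2 and the identity theorem, the meromorphic expression (2.5) has neither zeros nor poles in the open upper half-plane. There are three ways for (4) to fail, and each gives a contradiction.

- If $\alpha<1$ and $z<1/2$, then $r>2$. The point $e^{2\pi i/r}$ is a zero because $0<p,q<r$.
- If $\alpha>1$ and $z<\alpha/2$, then $p>2$. The point $e^{2\pi i/p}$ is a pole because $0<r<p$.
- If $z<\alpha-1$, then $q<-1$ and $f(x)\sim|\gamma|x^{1+q}\to0$ as $x\to\infty$. Hence $f$ is not increasing.

*(3) ⇒ (1).* This is Fact 1.

*(1) ⇒ (2).* The form $Q_f$ is homogeneous and additive over direct sums. Apply (2.2) to the channel that discards the label of the summand.

*(2) ⇒ (3).* By (2.3), the map $(A,v)\mapsto v^\dagger f(A)^{-1}v$ is jointly convex. For each vector $y$,
$$
y^\dagger f(A)y=\max_v\big\{2\operatorname{Re}y^\dagger v-v^\dagger f(A)^{-1}v\big\}.
$$
This is a partial maximum of a jointly concave function, so it is concave in $A$. For $0<A<B$ and $\lambda\in(0,1)$, write
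$$
\lambda B=\lambda A+(1-\lambda)\,\frac{\lambda(B-A)}{1-\lambda}.
$$
Concavity and positivity give $f(\lambda B)\geq\lambda f(A)$. Letting $\lambda\uparrow1$ gives $f(B)\geq f(A)$, and continuity extends this to $A\leq B$. ∎

**Lemma 6.** *If $z\geq z_*(\alpha)$, then $h(u)\geq0$ for all $u\in\mathbb R$.*

*Proof.* Fix $u$. The function
$$
T(a):=\frac{E_a(u)}{\sin(\pi a)}=\tan\frac{\pi a}2+\frac{\cosh(au)-1}a\cdot\frac a{\sin(\pi a)}
$$
is increasing on $(0,1)$, because both factors in the last term are nonnegative and nondecreasing.

Let $\alpha<1$, so that $\gamma>0$ and $p+q\leq2$. By symmetry of (3.1), assume that $q\leq p$. If $p\leq1$, both terms of $h$ are nonnegative. If $p>1$, put $\bar p=2-p$, so that $0<q\leq\bar p<1$. Then $\sin(\pi p)=-\sin(\pi\bar p)$ and $E_p\geq E_{\bar p}$. Consequently,
$$
\gamma h\geq\sin(\pi q)E_{\bar p}-\sin(\pi\bar p)E_q=\sin(\pi q)\sin(\pi\bar p)\,\big[T(\bar p)-T(q)\big]\geq0.
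$$

Let $\alpha>1$ and $s=-q$. Then $0<s\leq1$, $s<p\leq2$, and
$$
|\gamma|h=\sin(\pi s)E_p-\sin(\pi p)E_s.
$$
This is nonnegative if $p\geq1$. If $p<1$, it equals $\sin(\pi s)\sin(\pi p)[T(p)-T(s)]\geq0$. ∎

**Remark 7.** The zero and pole obstructions above are instances of [NW15, Proposition 3.1]. Operator monotonicity for $z>\alpha>1$ can also be deduced from the sufficient condition in [NW15, Theorem 1.1]. That condition fails throughout the range $\alpha<1$, $1/2\leq z<\max\{\alpha,1-\alpha\}$. There the two terms of $h$ have opposite signs, and Lemma 6 supplies the comparison between them.

## 5 Orderings between $\alpha$-$z$ information matrices

Two numbers turn out to determine the order between $\alpha$-$z$ information matrices:
$$
a(\alpha,z):=\frac{\alpha(1-\alpha)}{z^2},\qquad b(\alpha,z):=\frac{\min\{\alpha,1\}\,(1-\alpha)}z.
$$
Thus $a=pq$, while $b=\gamma$ for $\alpha<1$ and $b=q$ for $\alpha>1$. They describe $f_{\alpha,z}$ near $1$ and near infinity. Criteria of this form are familiar from the comparison of Stolarsky means [Pál88].

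### 5.1 Characterization of the order

**Theorem 8.** *The inequality $I_{\alpha,z}(\theta)\leq I_{\alpha',z'}(\theta)$ holds for all families of positive definite states if and only if*
$$
a(\alpha,z)\geq a(\alpha',z')\quad\text{and}\quad b(\alpha,z)\geq b(\alpha',z'). \tag{5.1}
$$
*If (5.1) fails, a single-parameter qubit family violates the inequality.*

*Proof.* For $x=e^{2w}$ with $w>0$, (2.5) reads $f_{\alpha,z}(x)=F(w)(x-1)/\ln x$, where
$$
F(w)=\gamma w\,[\coth(pw)+\coth(qw)]=\frac{S(rw)}{S(pw)S(qw)},\qquad S(y):=\frac{\sinh y}y. \tag{5.2}
$$
Let $\tilde F,a',b'$ belong to $(\alpha',z')$. By (2.1) and the symmetry $f(x)=xf(1/x)$, the matrix inequality follows from $F\geq\tilde F$ on $\mathbb R_+$. If $F(w)<\tilde F(w)$ for some $w$, then (2.3) with $n=1$ gives a qubit counterexample. It remains to show that $F\geq\tilde F$ is equivalent to (5.1).

*Necessity.* As $w\to0$, we have $F=1+aw^2/3+O(w^4)$. As $w\to\infty$, we have $F\sim2bw$ if $\alpha<1$, and $F\sim2|\gamma|we^{2bw}$ if $\alpha>1$. Since $b>0$ in the first case and $b<0$ in the second, $F\geq\tilde F$ forces (5.1).

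*Sufficiency.* Since $(p-q)^2=r^2-4a$,
$$
2\sinh(pw)\sinh(qw)=\cosh(rw)-\cosh((p-q)w)=2aw^2\int_0^1d\tau\ S\big(w\sqrt{r^2-4a\tau}\big).
$$
Euler's product $S(y)=\prod_{k\geq1}(1+y^2/(\pi k)^2)$ now yields
$$
\frac1{F(w)}=\int_0^1d\tau\ \prod_{k=1}^\infty\Big(1-\frac{4a\tau}{r^2+\pi^2k^2/w^2}\Big), \tag{5.3}
$$
in which every factor is positive. Hence $F\geq1$ for $\alpha<1$ and $F\leq1$ for $\alpha>1$. This settles the case in which $\alpha$ and $\alpha'$ lie on opposite sides of $1$.

Suppose that both are below $1$. The pair $(a,b)$ ranges over $\{b>0,\ a\geq4b^2\}$ and determines the unordered pair $\{p,q\}$.

- At fixed $a$, increasing $b$ decreases $r=a/b$, which increases $F$ by (5.3).
- At fixed $b$, the sum $1/p+1/q=1/b$ is fixed, and increasing $a$ moves $1/p$ and $1/q$ apart. The function $y\mapsto\coth(w/y)$ is convex on $\mathbb R_+$, since its derivative $1/(wS(w/y)^2)$ is increasing. So $F$ increases by (5.2).

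We can pass from $(a',b')$ to $(a,b)$ within this range by raising the first coordinate and then the second. Thus $F\geq\tilde F$.

Suppose that both are above $1$. Now $(a,b)$ ranges over $\{b<0,\ a<-b^2\}$, with $q=b$ and $p=a/b$.

- At fixed $a$, increasing $b$ increases $r=a/b+b$. Since $a<0$, this increases $F$ by (5.3).
- At fixed $b$, increasing $a$ decreases $p$. The function $\ln S$ is convex, so $S((p+q)w)/S(pw)$ is decreasing in $p$. Hence $F$ increases.

Raising the second coordinate and then the first stays within this range, so again $F\geq\tilde F$. ∎

### 5.2 Entanglement-breaking channels

**Corollary 9.** *The matrix $I_{\alpha,z}$ obeys data processing under all entanglement-breaking channels if and only if*
$$
z\geq z_{\rm EB}(\alpha):=\begin{cases}\sqrt{\alpha(1-\alpha)}&0<\alpha<1,\\ \sqrt{\alpha(\alpha-1)/2}&1<\alpha\leq2,\\ \alpha-1&\alpha\geq2.\end{cases}
$$
*For smaller $z$, it fails under such a channel with qubit input and output.*

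*Proof.* The pairs $(a,b)$ for $I_{\rm SLD}$ and $I_{\rm RLD}$ are $(1,1/2)$ and $(-2,-1)$. Recall that $a\geq4b^2$ when $\alpha<1$. Theorem 8 then shows that $z\geq z_{\rm EB}(\alpha)$ is equivalent to
$$
I_{\rm SLD}\leq I_{\alpha,z}\leq I_{\rm RLD}\quad\text{for all families}. \tag{5.4}
$$

An entanglement-breaking channel is a measurement followed by a state preparation. Let $I_F$ be the classical Fisher information matrix of the outcome. Under (5.4), data processing for $I_{\rm RLD}$ and $I_{\rm SLD}$ gives
$$
I_{\alpha,z}^{\rm out}\leq I_{\rm RLD}^{\rm out}\leq I_F\leq I_{\rm SLD}^{\rm in}\leq I_{\alpha,z}^{\rm in}.
$$

If (5.4) fails, it fails for some qubit pair $(\rho,X)$. We use the optimal measurement of [BC94] or the optimal preparation of [Mat05].

If the lower bound fails, solve $X=(L\rho+\rho L)/2$ and measure in an eigenbasis of $L$. The outcome has Fisher information $\operatorname{Tr}[\rho L^2]$, which is the SLD value and exceeds $Q_{f_{\alpha,z}}(\rho,X)$.

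If the upper bound fails, write $\rho^{-1/2}X\rho^{-1/2}=\sum_{i=1}^2l_i|e_i\rangle\langle e_i|$ and put $\pi_i=\langle e_i|\rho|e_i\rangle$. The preparation $i\mapsto\rho^{1/2}|e_i\rangle\langle e_i|\rho^{1/2}/\pi_i$ sends the distribution $(\pi_i)$, with derivative $(l_i\pi_i)$, to $(\rho,X)$. The input has Fisher information $\sum_i\pi_il_i^2=\operatorname{Tr}[X\rho^{-1}X]$. This is the RLD value, which is smaller than $Q_{f_{\alpha,z}}(\rho,X)$. ∎

On the line $z=\alpha$, the bounds (5.4) suffice to locate the data-processing threshold [TF17]. In general they do not, since $z_{\rm EB}(\alpha)=z_*(\alpha)$ only for $\alpha=1/2$ and for $\alpha\geq2$.

## 6 Data processing in fixed dimension

The necessity proof in Theorem 5 gives no information on the size of a counterexample. This section determines that size near the boundary, up to constant factors.

### 6.1 General information matrices

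The superoperator $X\mapsto\rho X\rho^{-1}$ acts on a space of dimension $d^2$. Nevertheless, only matrix monotonicity of order proportional to $d$ is relevant.

**Theorem 10.** *Let $f$ be admissible.*

1. *If $f$ is $(d+d'-1)$-monotone, then $I_f$ obeys data processing under every channel from dimension $d$ to dimension $d'$.*
2. *If $I_f$ obeys data processing under every channel from dimension $n+2$ to dimension $n+1$, then $f$ is $n$-monotone.*

*Proof.* For the first claim, we write the resolvent inequality of [LR99] as an exact sum of squares and count the poles of each square.

Let $\mathcal N$ have Kraus operators $V_j$, and put $\sigma=\mathcal N(\rho)$ and $Y=\mathcal N(X)$. Restricting the output space if needed, assume that $\sigma>0$. For $t>0$, define $K=K(t)$ and $M=M(t)$ by
$$
\rho K+tK\rho=X,\qquad\sigma M+tM\sigma=Y,
$$
and set
$$
G_t(\rho,X):=\operatorname{Tr}[K^\dagger X]=\sum_{k,\ell}\frac{|X_{k\ell}|^2}{\lambda_k+t\lambda_\ell}.
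$$
Let $Z_j=V_jK-MV_j$ and $\tilde Z_j=V_jK^\dagger-M^\dagger V_j$. Since $\sum_jV_j^\dagger V_j$ is the identity,
$$
\begin{aligned}
\sum_j\operatorname{Tr}[\tilde Z_j\rho\tilde Z_j^\dagger]&=\operatorname{Tr}[K^\dagger\rho K]-2\operatorname{Re}\operatorname{Tr}[M^\dagger\mathcal N(\rho K)]+\operatorname{Tr}[M^\dagger\sigma M],\\
\sum_j\operatorname{Tr}[Z_j\rho Z_j^\dagger]&=\operatorname{Tr}[K^\dagger K\rho]-2\operatorname{Re}\operatorname{Tr}[M^\dagger\mathcal N(K\rho)]+\operatorname{Tr}[M^\dagger M\sigma].
\end{aligned}
$$
Add $t$ times the second identity to the first. In eigenbases of $\rho$ and $\sigma$, the result is
$$
G_t(\rho,X)-G_t(\sigma,Y)=\sum_{j,m,k}\lambda_k\Big(|(\tilde Z_j)_{mk}|^2+t\,|(Z_j)_{mk}|^2\Big). \tag{6.1}
$$

If $\nu_m$ are the eigenvalues of $\sigma$, then
$$
(Z_j)_{mk}=\sum_{\ell=1}^d\frac{(V_j)_{m\ell}X_{\ell k}}{\lambda_\ell+t\lambda_k}-\sum_{m'=1}^{d'}\frac{Y_{mm'}(V_j)_{m'k}}{\nu_m+t\nu_{m'}}.
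$$
The terms $\ell=k$ and $m'=m$ share the pole $t=-1$. So this entry has the form
$$
R(t)=\sum_{i=1}^{d+d'-1}\frac{c_i}{x_i+t},\qquad x_i>0,\quad c_i\in\mathbb C. \tag{6.2}
$$
The same holds for $(\tilde Z_j)_{mk}$, with the reciprocal nodes.

The functions $t\mapsto(x+t)^{-1}$ and $t\mapsto(x+t)^{-2}$, for $x>0$, are linearly independent. We may thus define a linear functional on their span by
$$
\Lambda\big[(x+t)^{-1}\big]:=\frac1{f(x)},\qquad\Lambda\big[(x+t)^{-2}\big]:=-\Big(\frac1f\Big)'(x).
$$
It satisfies $\Lambda[G_t(\rho,X)]=Q_f(\rho,X)$. With $g(x)=x/f(x)$, partial fractions give, for all $x,y>0$,
$$
\Lambda\Big[\frac1{(x+t)(y+t)}\Big]=\Big(-\frac1f\Big)^{[1]}(x,y),\qquad\Lambda\Big[\frac t{(x+t)(y+t)}\Big]=g^{[1]}(x,y).
$$
By (2.4) and the first part of Fact 2, both $\Lambda[|R|^2]$ and $\Lambda[t|R|^2]$ are nonnegative for every $R$ as in (6.2). Applying $\Lambda$ to (6.1) proves (2.2).

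For the second claim, take distinct $n\times n$ matrices $0<A\leq B$, and let $\tau=\operatorname{Tr}[B-A]>0$. Let $\Pi:\mathbb C^{n+2}\to\mathbb C^{n+1}$ delete the last coordinate. The channel
$$
\mathcal N(\omega)=\Pi\,\omega\,\Pi^\dagger+\omega_{n+2,n+2}\Big(\frac{B-A}\tau\oplus0\Big)
$$
sends $(A\oplus1\oplus\tau,\ X_v\oplus0)$ to $(B\oplus1,\ X_v)$. By (2.2) and (2.3), $f(B)^{-1}\leq f(A)^{-1}$, and so $f(A)\leq f(B)$. ∎

### 6.2 Least dimension of a violation

For $z<z_*(\alpha)$, let $d(\alpha,z)$ be the least $d$ such that $I_{\alpha,z}$ violates data processing under some channel whose input and output dimensions are at most $d$.

**Theorem 11.** *If $\alpha=1/2$ or $\alpha\geq2$, then $d(\alpha,z)=2$ for all $z<z_*(\alpha)$. If $\alpha\in(0,2)\setminus\{1/2,1\}$, there are $c_\alpha,C_\alpha>0$ such that, for all sufficiently small $\delta>0$,*
$$
\frac{c_\alpha}{\sqrt\delta}\leq d\big(\alpha,z_*(\alpha)-\delta\big)\leq\frac{C_\alpha}{\sqrt\delta}.
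$$

Just below the threshold, $h$ is negative only on an interval of length of order $\sqrt\delta$. The next lemma converts this length into an order of matrix monotonicity. From here on, $c$ and $C$ denote positive constants, independent of $\delta$, that may change from line to line.

**Lemma 12.** *For all small $\delta>0$, let*
$$
g_\delta(x)=\kappa_\delta+\beta_\delta x+\int_{-\infty}^\infty du\ W_\delta(u)\,\frac{x(1+e^u)}{x+e^u},
$$
*where $\kappa_\delta\in\mathbb R$, $0\leq\beta_\delta\leq C$, and $\int|W_\delta|\leq C$. Suppose that*
$$
cu^2-C\delta\leq W_\delta(u)\leq Cu^2-c\delta\quad(|u|\leq1),\qquad W_\delta(u)\geq0\quad(|u|\geq1). \tag{6.3}
$$
*Then the least $n$ for which $g_\delta$ is not $n$-monotone is $\Theta(\delta^{-1/2})$ as $\delta\downarrow0$.*

*Proof.* Fix $x>0$ and write $t=e^u$. The quadratic form of the matrix in the second part of Fact 2, evaluated at $\xi\in\mathbb R^n$, is
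$$
H=\beta_\delta\xi_1^2+\int du\ W_\delta(u)\,t(1+t)\Big(\sum_{i=1}^n\frac{(-1)^i\xi_i}{(x+t)^i}\Big)^2.
$$
Introduce the variable $v=(1+x)(t-1)/(x+t)$. It is an affine function of $1/(x+t)$ and ranges over $J_x=(-(1+x)/x,\ 1+x)$. The relation
$$
\sum_{i=1}^n\frac{(-1)^i\xi_i}{(x+t)^i}=\frac{1+x}{x+t}\,P(v)
$$
is a bijection between vectors $\xi$ and real polynomials $P$ of degree less than $n$, with $\xi_1=-(1+x)P(1+x)$. Since $dv=\big(\frac{1+x}{x+t}\big)^2t\,du$,
$$
H=\beta_\delta\xi_1^2+\int_{J_x}dv\ \Omega(v)P(v)^2,\qquad\Omega(v):=(1+t)W_\delta(u). \tag{6.4}
$$

With $\eta=1/(1+x)\in(0,1)$, the inverse substitution is
$$
u=\ln\frac{1+(1-\eta)v}{1-\eta v}.
$$
For $|v|\leq1/2$, it gives $1/2\leq t\leq2$ and $2/3\leq du/dv\leq2$. Thus $\frac23|v|\leq|u|\leq2|v|$ on this interval, and $|u|\geq1/3$ outside it. For small $\delta$, (6.3) therefore implies, uniformly in $x$,
$$
cv^2-C\delta\leq\Omega(v)\leq Cv^2-c\delta\quad(|v|\leq\tfrac12),\qquad\Omega(v)\geq0\quad(|v|\geq\tfrac12). \tag{6.5}
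$$

*Lower bound.* Let $\|P\|^2=\int_{-1/2}^{1/2}P^2$. The orthonormal Legendre polynomials of $[-1/2,1/2]$ are uniformly bounded on $[-1/4,1/4]$ [Sze75, Theorem 7.3.3]. By Cauchy–Schwarz, $P(v)^2\leq Cn\|P\|^2$ for $|v|\leq1/4$. For a small absolute constant $\epsilon>0$, the interval $|v|\leq\epsilon/n$ thus carries at most half of $\|P\|^2$. Hence
$$
\int_{-1/2}^{1/2}dv\ v^2P(v)^2\geq\frac{\epsilon^2}{2n^2}\|P\|^2.
$$
By (6.4) and (6.5), $H\geq(cn^{-2}-C\delta)\|P\|^2$ for all $x$ and $\xi$. So $g_\delta$ is $n$-monotone whenever $n^2\delta$ is below a positive constant.

*Upper bound.* Take $x=1$, so that $J_1=(-2,2)$ and $\int_{J_1}|\Omega|\leq4\int|W_\delta|\leq C$. For odd $m\geq5$, define a polynomial of degree $2m-2$ by the Fejér kernel,
$$
P(2\sin\phi)=\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^2.
$$
It satisfies $0\leq P(v)\leq\min\{1,4/(mv)^2\}$ on $[-2,2]$, and $P(v)\geq4/\pi^2$ for $|v|\leq2/m$. It follows that
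$$
\int_{-1/2}^{1/2}v^2P^2\leq Cm^{-3},\qquad\|P\|^2\geq cm^{-1}.
$$
The term $\beta_\delta\xi_1^2$ and the range $|v|\geq1/2$ together contribute at most $Cm^{-4}$ to (6.4). Therefore $H\leq Cm^{-3}-c\delta m^{-1}$. This is negative once $m^2\delta$ exceeds a constant, and then $g_\delta$ is not $(2m-1)$-monotone. ∎

*Proof of Theorem 11.* The first statement follows from Corollary 9, because $z_{\rm EB}(\alpha)=z_*(\alpha)$ for these $\alpha$.

Fix $\alpha\in(0,2)\setminus\{1/2,1\}$ and put $z=z_*(\alpha)-\delta$. Let $n$ be the least order at which $f_{\alpha,z}$ is not matrix monotone. Theorem 10 gives
$$
\frac{n+1}2\leq d(\alpha,z)\leq n+2,
$$
so it suffices to prove that $n=\Theta(\delta^{-1/2})$.

We first show that $h$ satisfies (6.3). Interchanging $p$ and $q$ if $\alpha<1/2$, we may assume that $|q|<p$. The ratio $q/p$ does not depend on $\delta$. At $\delta=0$ there are two cases:

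- If $\alpha<1$, then $r=2$, $1<p<2$, and $\sin(\pi p)=-\sin(\pi q)$.
- If $\alpha>1$, then $p=2$, $1<r<2$, $-1<q<0$, and $\sin(\pi p)=0$.

In both cases $\sin(\pi q)/\gamma$ is positive and at least $|\sin(\pi p)/\gamma|$. Comparing power series gives $\cosh(qu)-1\leq(q/p)^2(\cosh(pu)-1)$. By continuity in $\delta$, for small $\delta$ and all real $u$,
$$
h(u)-h(0)\geq\Big(\frac{\sin(\pi q)}\gamma-\frac{q^2}{p^2}\Big|\frac{\sin(\pi p)}\gamma\Big|\Big)(\cosh(pu)-1)\geq cu^2.
$$
Also $h(u)-h(0)\leq Cu^2$ for $|u|\leq1$, and
$$
h(0)=\frac4\gamma\sin\frac{\pi p}2\,\sin\frac{\pi q}2\,\sin\frac{\pi r}2.
$$
Here $\sin(\pi q/2)/\gamma>0$. As $\delta$ increases from zero, one of $p,r$ increases through $2$ with nonzero speed, while the other stays in $(1,2)$. Thus $-C\delta\leq h(0)\leq-c\delta$, which proves (6.3) for $h$.

If $1<\alpha<2$, then (3.3) holds for small $\delta$. Take $g_\delta(x)=x/f_{\alpha,z}(x)$, with $W_\delta=\mu$ and $\kappa_\delta=\beta_\delta=0$. If $\alpha<1$, then (3.4) holds for small $\delta$. Take $g_\delta=f_{\alpha,z}$, with $W_\delta=\gamma^2h/(2\pi E_pE_q)$ and $\kappa_\delta=\beta_\delta=\gamma$.

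In either case $W_\delta$ is $h$ times a positive function that is bounded above and away from zero on $[-1,1]$, uniformly in small $\delta$. So $W_\delta$ satisfies (6.3), and its negative part has integral $O(\delta)$. Evaluating at $x=1$ gives $\int W_\delta=1-\kappa_\delta-\beta_\delta$, and hence $\int|W_\delta|\leq C$. Lemma 12 and (2.4) now give $n=\Theta(\delta^{-1/2})$. ∎

## 7 Conclusion

The $\alpha$-$z$ information matrix obeys data processing, and is convex, exactly for $z\geq\max\{1/2,\alpha/2,\alpha-1\}$. For $\alpha\in(0,2)\setminus\{1/2,1\}$, the admissible range of $z$ becomes strictly larger if the channels are required to be entanglement breaking or to have bounded dimension.

Two questions remain. Theorem 10 determines the relevant order of matrix monotonicity only up to a factor of two, and closing this gap would be a step toward sharp constants in Theorem 11. We have also not determined the exact data-processing region for qubit channels.
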